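\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\sub}{\sqsubseteq}
\newcommand{\nsub}{\not\sqsubseteq}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\fX}{\mathfrak{X}}
\newcommand{\E}{\mathbb{E}}
\begin{document}

\title{Exact Seed Thresholds for Deletion Detection\\ in Database Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A few correctly matched rows of two databases, called seeds, can reveal which columns were deleted from one of them. Existing guarantees require at least logarithmically many seeds in the number of columns. In this work, the true performance of the optimal zero-error detector is investigated. For i.i.d.\ entries with support $\fX$ and deletion probability $\delta$, it is shown that $B$ seeds expose a positive fraction of the deletions if and only if $|\fX|^B(1-\delta)>1$. The threshold depends on neither the database size nor the entry probabilities. The proof solves, in product form, a Markov chain on words that describes the greedy alignment of a random string with its deletion-channel output. The solution gives the exact fraction of columns certified as retained and the behavior at the threshold. It also shows that detecting some deletions, detecting almost all deletions, certifying almost all retained columns and recovering the whole pattern are governed by four different entropies. Finally, for reversible Markov databases, the threshold is expressed through the spectrum of the chain.
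\end{abstract}

\section{Introduction}

Removing names from a database gives little protection if its rows can be matched with those of a correlated public database \cite{ns}. The information-theoretic limits of such attacks were studied in \cite{cmk,sge}. When the data are time-indexed, the attacker may also have to work out which columns are missing from one of the databases.

Bakirtas and Erkip \cite{be21} modeled this by deleting each of $n$ columns with probability $\delta$. They proposed a detector which takes $B$ correctly matched rows, called \emph{seeds}, and labels a column when its posterior deletion probability is exactly $0$ or $1$. They proved that a deleted column is detected with probability at least $1-\epsilon-n2^{-B(H(X)-\epsilon)}(1-\delta)$, which is vacuous unless $B$ is at least of order $\log n$. Later seeded detectors tolerate noise and recover the entire pattern, and they too use $\Omega(\log n)$ seeds \cite{be22,be23,be24}. Without noise, column histograms can replace seeds \cite{bemarkov}. They are known to recover the pattern when the number of rows is $\omega(n^{4/(|\fX|-1)})$ \cite{beadv}.

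In this paper, we ask what the detector of \cite{be21} achieves when the number of seeds does not grow at all. The analysis in \cite{be21} counts a deletion as detected only if the deleted column appears nowhere in the second database, but the order of the columns says much more. For example, suppose that a single seed reads $01011$ before the deletions and $001$ after them. Then column $2$ was certainly deleted, although its value survives elsewhere. Columns $1$ and $3$ were certainly retained, and columns $4$ and $5$ are ambiguous.

We find a phase transition at $|\fX|^B(1-\delta)=1$ and determine the seed size for four tasks. With $L=\log\frac1{1-\delta}$, the answers are as follows.
\begin{center}
\begin{tabular}{lll}
Task & Seed size & Entropy\\ \hline
Detect a positive fraction of the deletions & $\lfloor L/H_0\rfloor+1$ & $H_0=\log|\fX|$\\
Detect almost all deletions ($\delta\to1$) & $(1+o(1))L/H_*$ & $H_*=\max\{H(Q):D(Q\|p_X)\le H(X)\}$\\
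Certify almost all retained columns ($\delta\to1$) & $(1+o(1))L/H$ & $H=H(X)$\\
Recover the whole pattern ($\delta$ fixed) & $(\log n)/H_2+\omega(1)$ & $H_2=-\log\sum_xp_X(x)^2$
\end{tabular}
\end{center}
Only the last task needs more seeds as the database grows. For Bernoulli$(0.1)$ entries, the four entropies are about $1$, $0.98$, $0.47$ and $0.29$.

The closest earlier analysis comes from the deletion channel, where greedy subsequence matching is a standard tool \cite{dg}. For uniform bits and $\delta<1/2$, Mitzenmacher \cite{mitz} and Peres and Zhai \cite{pz} showed that the greedy alignment stays close to the true one. In that case the lag is a reflected random walk \cite[Lemma 2.5]{pz}, because the unread bits remain uniform. For other distributions the unread letters are biased, and one has to follow the whole unread word. Our main tool is the exact law of this word. Product forms are familiar for multiclass queues \cite{gr}, and a different greedy chain on words was solved in \cite{gk}, but we have not found the present chain in the literature. Jeong and Pernice \cite{jp} recently studied the exponential growth rate of the number of alignments for uniform bits. Our question concerns the positions on which all alignments agree.

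Section \ref{sec:form} sets up the problem. Section \ref{sec:prob} derives the threshold and the detection probabilities, and Section \ref{sec:size} derives the remaining seed sizes. Section \ref{sec:markov} treats Markov databases, and Section \ref{sec:conc} concludes.

\medskip
\noindent{\em Notation:} For words $v,w$, we write $|w|$ for the length, $vw$ for the concatenation, $v\sub w$ if $v$ is a (not necessarily contiguous) subsequence of $w$, and $a\in w$ if the letter $a$ occurs in $w$. Logarithms are in base $2$, $D(\cdot\|\cdot)$ is relative entropy, and $[n]=\{1,\dots,n\}$.

\section{Problem Formulation}\label{sec:form}

The first two definitions follow \cite{be21}.

\begin{defn}{(Seeds)}
The first database is an $m\times n$ matrix with i.i.d.\ entries, whose law $p_X$ has finite support $\fX$ with $|\fX|\ge2$. The second is obtained by permuting the rows and removing each column $j$ with $D_j=1$. Here the $D_j$ are i.i.d.\ Bernoulli$(\delta)$, independent of the entries, and $0<\delta<1$. A \emph{batch of $B$ seeds} consists of $B$ fixed rows of the first database together with their counterparts in the second.
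\end{defn}

We regard each column of the batch as a letter of $\Sigma=\fX^B$, and put
\[
s=1-\delta,\qquad q=|\Sigma|,\qquad p=p_X^{\otimes B}.
\]
The batch is then a word $\bX=X_1\cdots X_n$ with i.i.d.\ letters of law $p$, together with the word $\bY$ of its retained letters. For an interval $I$, we denote by $\bX_I$ and $\bY_I$ the words formed by the letters and by the retained letters with positions in $I$.

\begin{defn}{(Decided Column)}
An \emph{embedding} is a set of positions at which $\bX$ spells $\bY$, and $S$ is the number of embeddings. A column is \emph{decided} if it belongs to every embedding or to none.
\end{defn}

The posterior law of the retained set is uniform on the embeddings. So a column is decided exactly when its posterior deletion probability is $0$ or $1$, and no detector that sees only the batch and never errs can label any other column. The detector of \cite{be21} labels the decided columns whose letter is typical. We drop this restriction. Its effect is to limit the sums in Definition \ref{def:ab} to typical letters.

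Extend $(X_j,D_j)$ to a stationary sequence on $\mathbb Z$, and call the pair $(\bX_I,\bY_I)$ the \emph{window} $I$. An embedding in one window extends to any larger window by using the true positions outside. Hence a column that is undecided in a window stays undecided in all larger ones.

\begin{defn}{(Detection Probabilities)}\label{def:ab}
Let $\mathcal E$ be the event that column $0$ is decided in every finite window containing it, and let
\[
\alpha_a=P(\mathcal E\mid X_0=a,D_0=1),\qquad \beta_a=P(\mathcal E\mid X_0=a,D_0=0).
\]
The \emph{deletion} and \emph{retention detection probabilities} are $\alpha=\sum_ap_a\alpha_a$ and $\beta=\sum_ap_a\beta_a$.
\end{defn}

By monotonicity, a deleted column $j$ is decided in $[n]$ with probability at least $\alpha$ for \emph{every} $n$ and $j$, and this probability tends to $\alpha$ as $j,n-j\to\infty$. The same holds for retained columns and $\beta$.

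\begin{defn}{(Backlog)}
The \emph{backlog} $W(I)$ of a finite interval $I$ is what remains of $\bX_I$ after removing the shortest prefix that has $\bY_I$ as a subsequence. We write $W_j=W([j])$, and $W_0$ is the empty word.
\end{defn}

The shortest prefix is found by embedding $\bY_I$ greedily from the left. This gives three properties.
\begin{itemize}
\item[(P1)] For every word $v$, we have $\bY_Iv\sub\bX_I$ if and only if $v\sub W(I)$.
\item[(P2)] If $I$ is extended to the left, the old backlog is a suffix of the new one, since the new retained letters can be placed at their true positions.
\item[(P3)] If $I$ is extended to the right by a column with letter $a$, then $a$ is appended to the backlog. If that column is retained, everything up to and including the first $a$ is then removed.
\end{itemize}

\section{Detection Probabilities}\label{sec:prob}

In this section $p$ may be any positive distribution on $q\ge2$ letters. We first reduce detection to a property of two backlogs.

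Fix a column with letter $a$. Let $\bX^-,\bY^-$ be the letters and the retained letters to its left, and $\bX^+,\bY^+$ those to its right. Let $W^-$ be the backlog of the left part. Let $W^+$ be its mirror-image counterpart, namely $\bX^+$ without the shortest suffix that has $\bY^+$ as a subsequence. Finally, let $U^+$ be the part of $\bY^+$ before its first $a$, and $U^-$ the part of $\bY^-$ after its last $a$.

\begin{prop}\label{prop:crit}
A retained column with letter $a$ is undecided if and only if $a\in W^-$ or $a\in W^+$. A deleted column with letter $a$ is undecided if and only if
\[
(a\in\bY^+\text{ and }U^+\sub W^-)\quad\text{or}\quad(a\in\bY^-\text{ and }U^-\sub W^+).
\]
\end{prop}

\begin{proof}
A retained column is undecided if and only if $\bY^-a\bY^+\sub\bX^-\bX^+$. The middle $a$ must be placed on one of the two sides, and $\bY^\pm\sub\bX^\pm$ always holds. So the condition is that $\bY^-a\sub\bX^-$ or $a\bY^+\sub\bX^+$, and (P1) applies.

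A deleted column is undecided if and only if some embedding places a letter on it. If that letter is an $a$ of $\bY^+$, then $\bY^-U^+\sub\bX^-$, that is, $U^+\sub W^-$. Conversely, if $a\in\bY^+$ and $U^+\sub W^-$, embed $\bY^-U^+$ in $\bX^-$, place the first $a$ of $\bY^+$ on the column, and leave the later letters at their true positions. The case of $\bY^-$ is symmetric.
\end{proof}

Now let the window around column $0$ grow, as in Loynes' construction of a stationary queue \cite{loynes}. By (P2), each of $W^\pm$ increases either to a finite word or to the entire half-line. Unless a finite window is specified, $W^\pm$ denote these limits. The words $U^\pm$ are almost surely finite, so
\begin{equation}\label{eq:ab}
\beta_a=P(a\notin W^-,\ a\notin W^+),\qquad \alpha_a=P(U^+\nsub W^-,\ U^-\nsub W^+).
\end{equation}
The pairs $(W^-,U^-)$ and $(W^+,U^+)$ are independent and have the same law up to reversal.

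For $y>0$, let $\theta(y)$ be the unique root in $(0,1)$ of $1-\theta=y\theta(1-s\theta)$, and let $\psi(y)=y\theta(y)$. Explicitly,
\begin{equation}\label{eq:theta}
\theta(y)=\frac{2}{1+y+\sqrt{(1+y)^2-4sy}},\qquad \psi(y)=\frac{1-\theta(y)}{1-s\theta(y)}.
\end{equation}
As $y$ increases from $0$ to $\infty$, $\theta$ decreases strictly from $1$ to $0$ and $\psi$ increases strictly from $0$ to $1$. Therefore the equation
\begin{equation}\label{eq:t}
s\sum_{a\in\Sigma}\psi(tp_a)=1
\end{equation}
has a solution $t>0$ if and only if $sq>1$, and the solution is unique.

\begin{thm}\label{thm:main}
If $sq\le1$, then $\alpha=\beta=0$. If $sq>1$, let $t$ solve \eqref{eq:t} and put
\[
\theta_a=\theta(tp_a),\qquad \mu_a=\sum_{b\ne a}p_b\theta_b,\qquad \gamma_a=\frac{\mu_a}{p_a+\mu_a}.
\]
Then
\[
\beta_a=\theta_a^2,\qquad \max\{2\gamma_a-1,\ s^2\mu_a^2\}\le\alpha_a\le\gamma_a .
\]
In particular, $B$ seeds give $\alpha>0$ if and only if $|\fX|^B(1-\delta)>1$.
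\end{thm}

Note that the probability $1-\alpha_a$ of missing a deletion is determined within a factor of two. A single seed suffices exactly when $\delta<1-1/|\fX|$, which is also the hypothesis of the matching theorem in \cite{be21}. Intuitively, a greedy embedding that has fallen behind waits $1/p_a$ columns on average for the letter $a$. It therefore advances $\sum_ap_a/p_a=q$ columns per retained letter, whatever $p$ is, while the true embedding advances $1/s$.

The proof rests on the following exact solution of the backlog chain. For $0<z<1$, let $t_z$ be the unique positive solution of
\begin{equation}\label{eq:tz}
s\sum_a\psi(t_zp_a)+t_z\frac{1-z}{z}=1 .
\end{equation}
When $sq>1$ we also allow $z=1$, with $t_1=t$. Put $\theta_{a,z}=\theta(t_zp_a)$, $r_a=zp_a(1-s\theta_{a,z})$ and $\rho=\sum_ar_a$.

\begin{prop}\label{prop:prod}
We have $1-\rho=z/t_z$, so that $\nu_z(w)=(1-\rho)\prod_{i=1}^{|w|}r_{w_i}$ is a probability law on finite words. It satisfies
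\begin{align}
\nu_z\{w:v\sub w\}&=\prod_{i=1}^{|v|}(1-\theta_{v_i,z})&&\text{for every word }v,\label{eq:subprob}\\
(1-z)\sum_{j\ge0}z^jP(W_j=w)&=\nu_z(w)&&\text{for }z<1.\label{eq:abel}
\end{align}
If $sq>1$, then $W^-$ has law $\nu_1$. Otherwise $W^-$ is almost surely infinite.
\end{prop}

\begin{proof}
By \eqref{eq:tz}, $\rho=z-\frac{z}{t_z}s\sum_a\psi(t_zp_a)=1-z/t_z$. Give each word the weight $\prod_ir_{w_i}$. The total weight of the words $ua$ with $a\notin u$ is
\begin{equation}\label{eq:block}
\frac{r_a}{1-\rho+r_a}=1-\frac{1}{1+t_zp_a(1-s\theta_{a,z})}=1-\theta_{a,z},
\end{equation}
where the last step is the equation defining $\theta$. A word having $v_1\cdots v_k$ as a subsequence factors uniquely as $u_1v_1\cdots u_kv_kw'$ with $v_i\notin u_i$. This proves \eqref{eq:subprob}.

By (P3), $(W_j)$ is a Markov chain. Let $\mathsf K$ be its kernel. A nonempty word $wa$ is reached either from $w$ by a deleted $a$, or from a word $uaw$ with $a\notin u$ by a retained $a$. Hence \eqref{eq:block} gives
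\[
(\nu_z\mathsf K)(wa)=\delta p_a\nu_z(w)+sp_a(1-\theta_{a,z})\nu_z(w)=p_a(1-s\theta_{a,z})\nu_z(w)=\nu_z(wa)/z .
\]
Let $\mathbf e$ be the point mass at the empty word. The probability laws $\nu_z$ and $(1-z)\mathbf e+z\nu_z\mathsf K$ agree on all nonempty words, so they are equal. Iterating this identity gives \eqref{eq:abel}.

By stationarity and (P2), $P(W_j=w)\to P(W^-=w)$ for each finite word $w$. By Abel's theorem, $P(W^-=w)=\lim_{z\uparrow1}\nu_z(w)$. As $z\uparrow1$, $t_z$ increases to $t$ if $sq>1$ and to $\infty$ otherwise. In the first case the limit is $\nu_1(w)$. In the second it is $0$, since $\nu_z(w)\le z/t_z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $sq\le1$, then $W^-$ is the entire left half-line, which almost surely contains every finite word. So $\alpha=\beta=0$ by \eqref{eq:ab}.

Let $sq>1$. Equations \eqref{eq:ab} and \eqref{eq:subprob} give $\beta_a=\theta_a^2$. The word $U^+$ is independent of $W^-$, and $P(U^+=u)=p_a\prod_ip_{u_i}$ for $a\notin u$. Thus
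\[
P(U^+\sub W^-)=p_a\sum_{k\ge0}\Big(\sum_{b\ne a}p_b(1-\theta_b)\Big)^k=\frac{p_a}{p_a+\mu_a}=1-\gamma_a .
\]
The same holds for $U^-\sub W^+$, so $2\gamma_a-1\le\alpha_a\le\gamma_a$.

Finally, with probability $s\mu_a$, column $-1$ is retained and carries a letter $b\ne a$ that is absent from the preceding backlog. In that case $W^-$ is empty and $U^-$ is not. The mirror event is independent of this one, and together they decide column $0$. Hence $\alpha_a\ge s^2\mu_a^2$.
\end{proof}

The two events defining $\alpha_a$ in \eqref{eq:ab} are dependent. The next two corollaries deal with this dependence for large and for small alphabets.

\begin{cor}{(Uniform Entries)}\label{cor:unif}
Let $p$ be uniform and $x=q-1/s>0$. Then
\[
\beta=\Big(\frac{x}{q-1}\Big)^2,\qquad \frac{x-1}{x+1}\le\alpha\le\frac{x}{x+1},\qquad \bigg|\alpha-\Big(\frac{x}{x+1}\Big)^2\bigg|\le\frac{9}{\sqrt q}.
\]
\end{cor}

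For example, with uniform bits and $\delta=0.4$, eight seeds detect a deleted column with probability above $0.99$, however large the database is.

\begin{proof}
Solving \eqref{eq:t} gives $\theta_a=x/(q-1)$ and $\gamma_a=\gamma:=x/(x+1)$, which proves the first two claims.

By Proposition \ref{prop:prod}, we may realize $W^-$ as the first $L^-$ letters of an infinite uniform word, where $L^-$ is independent of that word and $P(L^-\ge l)=\rho^l$. Given $U^+$ of length $k\ge1$, its greedy embedding in the infinite word ends at a position $T$ with mean $qk$ and variance at most $q^2k$. We have $U^+\nsub W^-$ exactly when $L^-<T$.

Bernoulli's inequality gives $|y^c-y|\le|c-1|$ for $0\le y\le1$ and $c>0$. So the events $\{L^-<T\}$ and $\{L^-<qk\}$ differ with probability
\[
\E|\rho^T-\rho^{qk}|\le \frac{\E|T-qk|}{qk}\le k^{-1/2}.
\]
Since $P(|U^+|=k)\le q^{-1}e^{-k/q}$, the events $\{U^+\nsub W^-\}$ and $\{L^-<q|U^+|\}$ differ with probability at most $\eta=\sqrt{\pi/q}$. With $L^+=|W^+|$, it follows that $\alpha$ is within $2\eta$ of
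\[
\tilde\alpha=P(L^-<q|U^+|,\ L^+<q|U^-|).
\]

The law of $(L^\pm,|U^\pm|)$ does not depend on the letter $a$, so we may average over $a$ separately on the two sides. This gives $\tilde\alpha=\E[F^+(L^-)F^-(L^+)]$, where $F^\pm(l)$ is the fraction of $\Sigma$ missing from the $\lfloor l/q\rfloor+1$ letters of $\bY^\pm$ nearest to column $0$.

The events that two given letters are missing are negatively correlated. So $F^\pm(l)$ has variance at most $1/(4q)$ about its mean $F(l)$. By the independence of the two sides, $|\tilde\alpha-(\E F(L^-))^2|\le q^{-1/2}$. Moreover, $\E F(L^-)=P(L^-<q|U^+|)$ is within $\eta$ of $\gamma$. Altogether, $|\alpha-\gamma^2|\le4\eta+q^{-1/2}\le9/\sqrt q$.
\end{proof}

\begin{cor}{(One Binary Seed)}\label{cor:bin}
Let $\Sigma=\{a,b\}$ and $\delta<1/2$. Put $h_a=1-\theta_a$, $h_b=1-\theta_b$ and
\[
u=\frac{sp_b}{sp_a+p_b},\qquad v=\frac{\delta p_b}{sp_a+p_b},\qquad \Delta=\sqrt{1-4uv},\qquad \xi=\frac{2u}{1+\Delta}.
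\]
Then
\[
\alpha_a=\frac{(1-u-v)^2}{\Delta}\Big(\frac{\xi}{1-\xi}-\frac{h_ah_b\xi}{1-h_b\xi}\Big)^2 .
\]
For uniform bits, with $R=\sqrt{\delta^2+4(1-\delta)^2}$, this becomes
\[
\alpha=\frac{(1-2\delta)^2(\delta+R)^2}{4(1-\delta)^2(2-\delta)R}.
\]
\end{cor}

\begin{proof}
Let $\ell^\pm$ and $d^\pm$ count the retained and the deleted $b$'s between column $0$ and the nearest retained $a$ on each side. Then $U^\pm=b^{\ell^\pm}$ and
\[
P(\ell^\pm=\ell,\ d^\pm=d)=(1-u-v)\binom{\ell+d}{d}u^\ell v^d .
\]
Let $N^\pm$ be the number of $b$'s in the backlog just after that retained $a$ is processed. It depends only on columns farther out, so it is independent of $(\ell^\pm,d^\pm)$. Applying \eqref{eq:subprob} to the word $ab^k$ gives $P(N^\pm\ge k)=h_ah_b^k$ for $k\ge1$.

By (P3), a retained $b$ or a deleted $a$ leaves the number of $b$'s in the backlog unchanged, and a deleted $b$ adds one. Therefore
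\[
\alpha_a=P(\ell^+-d^->N^-,\ \ell^--d^+>N^+).
\]
For $k,k'\ge1$, sum over $d^++d^-=i$ with Vandermonde's identity to get
\[
P(\ell^+-d^-=k,\ \ell^--d^+=k')=(1-u-v)^2u^{k+k'}\sum_{i\ge0}\binom{2i+k+k'}{i}(uv)^i=\frac{(1-u-v)^2}{\Delta}\,\xi^{k+k'}.
\]
The last step is the identity $\sum_i\binom{2i+k}{i}y^i=\frac1{\sqrt{1-4y}}\big(\frac{2}{1+\sqrt{1-4y}}\big)^k$ \cite[Sec.~5.4]{gkp}. Multiplying by $(1-h_ah_b^k)(1-h_ah_b^{k'})$ and summing proves the first formula.

For uniform bits, $h_a=h_b=h=\delta/s$, $1-u-v=s/(1+s)$, $\Delta=R/(1+s)$ and $(1-\xi)(1-h\xi)=\xi$. The expression in parentheses then equals $(1-h)(1+h-h\xi)=(1-2\delta)(\delta+R)/(2s^2)$.
\end{proof}

Since \eqref{eq:abel} describes the backlog at finite times, it also resolves the threshold itself.

\begin{cor}{(Critical Behavior)}
Fix $p$ and let $\Lambda=\sum_a1/p_a$.
\begin{itemize}
\item[(i)] As $\varepsilon=sq-1\downarrow0$, we have $\beta\sim\varepsilon^2/(s^2\delta^2\Lambda)$ and $\alpha=\Theta(\varepsilon^2)$.
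\item[(ii)] If $sq=1$, the expected number of decided retained columns in $[n]$ tends to $1/\delta$ as $n\to\infty$, whatever $p$ is.
\end{itemize}
\end{cor}

\begin{proof}
By \eqref{eq:theta}, $1-\psi=\delta\theta/(1-s\theta)$, so \eqref{eq:tz} reads
\begin{equation}\label{eq:crit}
sq-1+t_z\frac{1-z}{z}=s\delta\sum_a\frac{\theta_{a,z}}{1-s\theta_{a,z}}.
\end{equation}
When $t_z\to\infty$, we have $\theta_{a,z}\sim1/(t_zp_a)$, and the right side is asymptotic to $s\delta\Lambda/t_z$.

(i) Take $z=1$ in \eqref{eq:crit}. As $\varepsilon\downarrow0$, every $\theta_a$ tends to $0$. Hence $t\sim s\delta\Lambda/\varepsilon$ and $\beta\sim\Lambda/t^2$. Theorem \ref{thm:main} gives $\alpha=\Omega(\varepsilon^2)$.

For the upper bound, let $i<0<i'$ be the nearest retained columns with letter $a$, and let $V=aU^-U^+a$. If $V$ is a subsequence of the backlog of the columns left of $i$, then (P1) gives $U^+\sub W^-$. The mirror statement holds right of $i'$. These two outer backlogs are independent of each other and of $V$, so by \eqref{eq:subprob},
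\[
\alpha_a\le\E\Big[\Big(1-\prod_k(1-\theta_{V_k})\Big)^2\Big]\le\E\big[|V|^2\big]\max_b\theta_b^2=O(\varepsilon^2).
\]

(ii) As $z\uparrow1$, \eqref{eq:crit} gives $t_z^2\sim s\delta\Lambda/(1-z)$. The sequence $f_a(j)=P(a\notin W_j)$ is nonincreasing by (P2). By Proposition \ref{prop:prod},
\[
\sum_{j\ge0}z^jf_a(j)=\frac{\theta_{a,z}}{1-z}\sim\frac{(1-z)^{-1/2}}{p_a\sqrt{s\delta\Lambda}}.
\]
A nonnegative monotone sequence whose generating function is asymptotic to $C(1-z)^{-1/2}$ is asymptotic to $C/\sqrt{\pi j}$ \cite[Sec.~XIII.5]{feller}. Also, $\sum_{0<j<n}(j(n-j))^{-1/2}\to\pi$. By Proposition \ref{prop:crit}, the expected number is therefore
\[
\sum_asp_a\sum_{j=1}^nf_a(j-1)f_a(n-j)\longrightarrow\sum_a\frac{sp_a}{p_a^2\,s\delta\Lambda}=\frac1\delta .\qedhere
\]
\end{proof}

\section{Seed Sizes}\label{sec:size}

Theorem \ref{thm:main} gives the first line of the table in the introduction. We now derive the other three. Let $p=p_X^{\otimes B}$ and $H=H(X)$, and recall that
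\[
H_*=\max\{H(Q):D(Q\|p_X)\le H\},
\]
where $Q$ ranges over the distributions on $\fX$.

\begin{thm}\label{thm:heavy}
Let $B\to\infty$ and $\delta\to1$ so that $\frac1B\log\frac1{1-\delta}\to\tau\in(0,\infty)$. Then
\[
\alpha\to\begin{cases}1,&\tau<H_*,\\0,&\tau>H_*,\end{cases}\qquad\qquad
\beta\to\begin{cases}1,&\tau<H,\\0,&\tau>H.\end{cases}
\]
\end{thm}

Note that $H<H_*\le\log|\fX|$ unless $p_X$ is uniform. For $H<\tau<H_*$, the seeds prove almost every deletion while certifying almost none of the retained columns.

\begin{proof}
If $\tau<H_*$, then $sq>1$ eventually. Parameters with $sq\le1$ give $\alpha=\beta=0$, so we may assume $sq>1$ throughout.

The equation defining $\theta$ gives $\theta(y)\ge1/(1+y)$. Hence, for every $s$,
\[
\tfrac12\min\{1,y\}\le\psi(y)\le\min\{1,y\}.
\]
There are $2^{BH(Q)+o(B)}$ letters of type $Q$, each of probability $2^{-B(H(Q)+D(Q\|p_X))}$, and there are polynomially many types \cite[Ch.~11]{ct}. So for every real $y$,
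\[
\frac1B\log\sum_a\psi(2^{By}p_a)\to\phi(y):=\max_Q\min\{H(Q),\ y-D(Q\|p_X)\}.
\]
The function $\phi$ is continuous. By \eqref{eq:t}, for large $B$ we have $t\le2^{By}$ if $\phi(y)>\tau$, and $t\ge2^{By}$ if $\phi(y)<\tau$.

Equation \eqref{eq:t} also says that $\sum_bp_b\theta_b=1/(st)$. Thus $\mu_a\le1/(st)\le p_a+\mu_a$, and so
\begin{equation}\label{eq:sand}
1-stp_a\le\gamma_a\le\frac1{stp_a},\qquad \frac1{1+tp_a}\le\theta_a\le\frac1{tp_a}.
\end{equation}
Fix a small $\epsilon>0$. It suffices to consider the typical letters, those with $|\frac1B\log\frac1{p_a}-H|\le\epsilon$, since their total probability tends to $1$.

If $\tau<H_*$, moving a maximizer slightly toward $p_X$ gives a $Q$ with $H(Q)>\tau$ and $D(Q\|p_X)<H$. Hence $\phi(\tau+H-2\epsilon)>\tau$, and $stp_a\to0$ uniformly over typical letters. If $\tau>H_*$, every $Q$ has $H(Q)<\tau$ or $D(Q\|p_X)>H$. By compactness $\phi(\tau+H)<\tau$, so $\phi(\tau+H+2\epsilon)<\tau$ and $stp_a\to\infty$. The claim about $\alpha$ follows from \eqref{eq:sand} and Theorem \ref{thm:main}.

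If $\tau<H$, the choice $Q=p_X$ shows that $\phi(H-2\epsilon)>\tau$, so $tp_a\to0$. If $\tau>H$, then $\psi(y)\le y$ gives $t\ge1/s$, so $tp_a\to\infty$. The claim about $\beta$ follows in the same way.
\end{proof}

Recovering the entire pattern is a simpler problem, because uniqueness of the embedding can be checked locally.

\begin{thm}\label{thm:all}
Fix $\delta$. Let the letters be i.i.d.\ with a law $p$ that depends on $n$ and satisfies $p_{\max}=\max_ap_a\to0$. With $c=\sum_ap_a^2$,
\[
P(S=1)-e^{-2\delta nc}\to0\quad\text{as }n\to\infty .
\]
Some estimator recovers the deletion pattern from $(\bX,\bY)$ with probability tending to $1$ if and only if $nc\to0$.
\end{thm}

\begin{proof}
Every embedding lies coordinatewise between the greedy embeddings from the left and from the right. So $S=1$ if and only if the true embedding equals both. Join each deleted column by an edge to the nearest retained column on each side, where one exists. Then $S=1$ if and only if no edge joins two equal letters.

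Condition on the deletion pattern. Let $N$ be the number of edges, and $N'$ the number of ordered pairs of edges, possibly equal, that share a column. Runs of deletions have geometric tails, so $N/n\to2\delta$ in probability and $\E N'=O(n)$.

We use the Chen--Stein bound \cite[Thm.~1]{agg}. Suppose that each event $A_e$ in a finite family is independent of the collection of events outside its neighborhood. Then the probability that none occurs is within $(b_1+b_2)/\lambda$ of $e^{-\lambda}$, where $\lambda=\sum_eP(A_e)$. Here $b_1$ sums $P(A_e)P(A_{e'})$ over ordered neighboring pairs, including $e=e'$, and $b_2$ sums $P(A_e\cap A_{e'})$ over those with $e\ne e'$.

Let $A_e$ be the event that the edge $e$ joins equal letters. Then $\lambda=Nc$. Both $c^2$ and $\sum_ap_a^3$ are at most $cp_{\max}$, so the error is at most $2p_{\max}N'/N$, which tends to $0$ in probability. So does $\sup_{c>0}|e^{-Nc}-e^{-2\delta nc}|$, and the first claim follows.

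Since the posterior is uniform, the best estimator succeeds with probability $\E[1/S]$. This lies between $P(S=1)$ and $\frac12(1+P(S=1))$, which proves the second claim.
\end{proof}

\begin{cor}{(Full Recovery From Seeds or Histograms)}
Fix $\delta$ and $p_X$. The deletion pattern can be recovered with probability tending to $1$
\begin{itemize}
\item[(i)] from $B$ seeds if and only if $BH_2-\log n\to\infty$;
\item[(ii)] from the column histograms of the two databases, with $m\to\infty$ rows and no seeds, if and only if $m=\omega(n^{2/(|\fX|-1)})$.
\end{itemize}
\end{cor}

\begin{proof}
For (i), $c=2^{-BH_2}$. Bounded $B$ is covered as well, since removing seeds cannot help.

For (ii), take the histograms as letters. They are i.i.d.\ multinomial and unaffected by the row permutation. Stirling's formula gives $c\le p_{\max}=O(m^{-(|\fX|-1)/2})$. By Chebyshev's inequality, half of the mass lies on $O(m^{(|\fX|-1)/2})$ histograms, so Cauchy--Schwarz gives a matching lower bound on $c$.
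\end{proof}

For random deletions, part (ii) halves the exponent in \cite[Lemma 1]{beadv}, which requires all $n$ histograms to be distinct.

\section{Markov Databases}\label{sec:markov}

So far the columns have been independent. We now let $(X_j)$ be a stationary Markov chain on $\Sigma$ with a strictly positive transition matrix $M$ and stationary law $p$. The definitions of Section \ref{sec:form} and Proposition \ref{prop:crit} still apply. We have no product form here, but the threshold can still be located.

The retained letters form a stationary chain with transition matrix $\tilde M=sM(\mathrm{Id}-\delta M)^{-1}$. Let $T_{ab}$ be the expected first time $j\ge1$ with $X_j=b$, given $X_0=a$, and define
\[
\kappa=\sum_{a,b}p_a\tilde M_{ab}T_{ab}.
\]

\begin{thm}\label{thm:markov}
If $s\kappa>1$, then $\alpha,\beta>0$. If $s\kappa<1$ and $\omega_n\to\infty$, then with probability tending to $1$ no column $j$ with $\omega_n<j\le n-\omega_n$ is decided in $[n]$. If $M$ is reversible with eigenvalues $1,\lambda_2,\dots,\lambda_q$, then
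\begin{equation}\label{eq:kappa}
\kappa=1+\sum_{i=2}^q\frac{1+s\lambda_i}{1-\delta\lambda_i}.
\end{equation}
\end{thm}

Note that $\kappa=q$ for i.i.d.\ columns. Strictly below the threshold of Theorem \ref{thm:main}, the detector therefore labels nothing except near the two ends.

\begin{proof}
We first show that for each $\eta>0$, uniformly over disjoint intervals $I,J$,
\begin{equation}\label{eq:ld}
\begin{aligned}
P(\bY_J\sub\bX_I)&=O(e^{-\Omega(|J|)})&&\text{if }|I|\le(1-\eta)s\kappa|J|,\\
P(\bY_J\nsub\bX_I)&=O(e^{-\Omega(|J|)})&&\text{if }|I|\ge(1+\eta)s\kappa|J|.
\end{aligned}
\end{equation}
By the Markov property, the joint law of $(\bX_I,\bY_J)$ is at most $1/\min_ap_a$ times the product of its marginals. So we may treat the two words as prefixes of independent infinite chains. Given the retained chain $Y_1,Y_2,\dots$, the waiting times of its greedy embedding are independent and have uniformly geometric tails. For $k\ge2$, the $k$th has mean $T_{Y_{k-1}Y_k}$. Chernoff bounds for the binomial length $|\bY_J|$, for the pair frequencies of the finite chain $\tilde M$, and for the sum of the waiting times now give \eqref{eq:ld}. Since $I$ may lie on either side of $J$, the arguments below also hold in mirror image.

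\emph{The case $s\kappa>1$.} Choose $1<g<s\kappa$. Cut the negative integers, from right to left, into intervals $J_0,J_1,\dots$ with $|J_i|=\lceil g^i\rceil$. By \eqref{eq:ld} and the Borel--Cantelli lemma, almost surely there is an $i_0$ such that $\bY_{J_i}\nsub\bX_{J_{i+1}}$ for all $i\ge i_0$.

Start the window at the left end of $J_k$, with $k>i_0$. Suppose that $i\ge i_0$ and that the backlog at the right end of $J_{i+1}$ lies within $J_{i+1}$, as it does for $i+1=k$. Then the greedy embedding of $\bY_{J_i}$ must enter $J_i$, so the backlog at the right end of $J_i$ lies within $J_i$. By induction, the backlog at column $-1$ lies within $J_0\cup\dots\cup J_{i_0}$ for every $k$. Thus $W^-$, and likewise $W^+$, is almost surely finite.

Take letters $a\ne b$. By (P3), any backlog of length at most $l$ is emptied by $l$ retained $a$'s followed by a retained $b$. Choose $l$ so that $|W^-|\le l$ and $|W^+|\le l$ each have positive probability. Since $M$ is positive, with positive probability $X_0=a$ and such a backlog, followed by such a string, leads up to column $0$ from each side. Then $W^\pm$ are empty and $U^\pm$ are not, so column $0$ is decided whatever $D_0$ is.

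\emph{The case $s\kappa<1$.} Choose $g>1$ with $g^2s\kappa<1$. Take consecutive intervals $J_0,J_1,\dots$ running to the right, with $|J_i|=\lceil lg^i\rceil$. Place them so that $J_0\cup J_1$ is the first fully deleted interval of its length in the positive integers. Its location is independent of the letters and of the later deletions.

By \eqref{eq:ld}, with probability tending to $1$ as $l\to\infty$, we have $\bY_{J_{i+2}}\sub\bX_{J_i}$ for all $i\ge0$. On this event, the backlog $W_j$ covers $J_{i+1}$ for every $j\in J_{i+2}$. Hence $\liminf_j|W_j|/j>0$ almost surely.

Let $k=\lceil C\log n\rceil$ for a large constant $C$. With probability tending to $1$, we have $|W_{j-1}|\ge\sqrt n$ for all $j\ge n/2$, every $k$ consecutive columns of $[n]$ contain a retained copy of every letter, and so do the last $\omega_n$ columns. For $n/2\le j\le n-\omega_n$, the backlog $W_{j-1}$ then has every word of length $k$ as a subsequence, while $X_j\in\bY^+$ and $|U^+|\le k$. By Proposition \ref{prop:crit}, column $j$ is undecided. The left half is symmetric.

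\emph{The reversible case.} Let $Z=(\mathrm{Id}-M+\mathbf 1p)^{-1}$, where every row of $\mathbf 1p$ equals $p$. Then $T_{ab}=(\mathbf 1_{[a=b]}+Z_{bb}-Z_{ab})/p_b$ \cite[Sec.~4.4]{ks}. Reversibility gives $p_a\tilde M_{ab}/p_b=\tilde M_{ba}$, so
\[
\kappa=\operatorname{tr}\tilde M+\operatorname{tr}Z-\operatorname{tr}(\tilde MZ).
\]
The eigenvalue $1$ contributes $1$. An eigenvalue $\lambda\ne1$ of $M$ corresponds to the eigenvalues $\tilde\lambda=s\lambda/(1-\delta\lambda)$ of $\tilde M$ and $1/(1-\lambda)$ of $Z$. It contributes $\tilde\lambda+\frac{1-\tilde\lambda}{1-\lambda}=\frac{1+s\lambda}{1-\delta\lambda}$, which proves \eqref{eq:kappa}.
\end{proof}

In the model of \cite{bemarkov,be23}, the rows are independent chains with transition matrix $\zeta\,\mathrm{Id}+(1-\zeta)\mathbf 1p_X$, where $0\le\zeta<1$. This matrix is reversible, with eigenvalues $1,\zeta,\dots,\zeta$, and $M$ is its $B$th tensor power.

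\begin{cor}{(Markov Rows)}
In this model, for every $p_X$,
\[
\kappa=1+\sum_{k=1}^B\binom Bk(|\fX|-1)^k\,\frac{1+(1-\delta)\zeta^k}{1-\delta\zeta^k}\ \ge\ |\fX|^B .
\]
\end{cor}

Memory of this kind therefore widens the range in which detection is possible. For one binary seed and $\zeta=0.8$, the threshold moves from $\delta=1/2$ to $\delta=3/4$.

\section{Conclusion}\label{sec:conc}

We have shown that zero-error deletion detection begins exactly when $|\fX|^B(1-\delta)$ exceeds $1$, so the seed size need not grow with the database unless the whole pattern is required. The product form of the backlog gave the retention detection probability for every distribution, the behavior at the threshold, and the seed sizes under heavy deletion. These results concern detection. They do not change the noiseless matching capacity, which histograms already attain \cite{bemarkov}.

We have obtained the deletion detection probability exactly for one binary seed and asymptotically for large uniform alphabets. In general, we have determined the probability of a miss within a factor of two. A formula for $\alpha$ when $q\ge3$, and the boundary case $s\kappa=1$ for Markov databases, remain open.

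\end{document}
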